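# Fixing the Hypothesis First: A Short Proof of the Information-Theoretic Generalization Bounds for Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation changes the distribution of the training points and makes them dependent. Bouyahia, LeBlanc and Marchand bound the resulting expected generalization gap by three terms, which measure distribution shift, dependence on the sample, and dependence on the transformations. We give a short, self-contained proof of both forms of their bound, with the same assumptions and constants. Three lines establish an inequality for one fixed hypothesis, in which no learning algorithm appears. The bound is the average of this inequality over the output of the algorithm. The argument needs no decoupling lemma, no earlier generalization theorem, and no concentration estimate for an averaged loss. It also avoids two gaps in the original treatment of the third term.

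## 1 Introduction

In many learning problems, the label of an input is unaffected by transformations such as rotations or shifts. Data augmentation exploits this by training on randomly transformed copies of the examples. These copies are dependent and need not follow the test distribution, so the usual mutual information bounds do not apply to them directly.

Bouyahia, LeBlanc and Marchand [1] obtain a bound for this setting. It has a dataset-level form (their Theorem 5.1) and a tighter form for individual samples and transformations (their Theorem 5.2). Their proof, the only one we know of, splits the gap into three parts and treats each with different tools. Altogether it uses two forms of the Donsker–Varadhan formula, a decoupling lemma, the generalization theorems of [3] and [4], and sub-Gaussian estimates for two kinds of averaged loss.

**Contributions.** We prove both forms from one elementary inequality, Lemma A.1, followed by averaging. Two changes make this possible.

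First, we condition on the learned hypothesis, whereas [1] conditions on the sample. The assumptions concern a fixed hypothesis, so they then apply exactly as stated, and there is nothing to decouple.

Second, we keep the random transformation as a coordinate instead of integrating it into an orbit-averaged loss. An independent coordinate common to two measures adds nothing to their divergence. The original loss is then the only function that has to be sub-Gaussian.

The outcome is Proposition 5.1, an inequality for a single hypothesis. Averaging it gives Theorem 5.2, which implies Theorem 5.1.

## 2 Related work

**Information-theoretic learning bounds.** Mutual information bounds originate with Russo and Zou [2] and Xu and Raginsky [3]. Bu, Zou and Veeravalli [4] introduced individual-sample bounds and showed that they imply the dataset-level ones. We use their argument for that implication, as is also suggested in [1]. Disintegrated mutual information was brought to the subject by Negrea et al. [5].

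**Conditioning on the output.** Comparing the law of the data given the output with its prior law goes back to [2]. This backward-channel viewpoint is developed for ordinary supervised learning by Rodríguez-Gálvez et al. [6] and Clerico et al. [7]. The latter is the closest precedent for our method.

**Transportation inequalities.** Lemma A.1 is one direction of the classical transportation lemma; see Bobkov and Götze [8] and [9, Chapter 4]. We prove it by moving the log-density into the exponent, as Hellström and Durisi do in [10]. Changing a product measure one coordinate at a time is Marton's method [11]. None of these tools is new. Our contribution is to arrange them so that the auxiliary results in [1] become unnecessary.

**Learning with two sources of randomness.** Related decompositions occur in meta-learning, including one with a distribution shift term [12]. There, two levels of randomness can be treated by a single change of measure [13, 14]. Remark 3 shows that this shortcut does not recover the bound of [1].

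## 3 Preliminaries

### 3.1 Notation

Spaces are standard Borel, so that conditional laws exist, and all maps are measurable. We write $Pf=\int f\,dP$. The divergence $D_{\mathrm{KL}}(P\Vert Q)$ is $P\log(dP/dQ)$ if $P\ll Q$, and is infinite otherwise. Mutual information and its disintegrated version are

$$I(X;Y)=D_{\mathrm{KL}}(P_{X,Y}\Vert P_X\otimes P_Y),\qquad I^Z(X;Y)=D_{\mathrm{KL}}(P_{X,Y|Z}\Vert P_{X|Z}\otimes P_{Y|Z}).$$

An upper bound containing an infinite term is regarded as trivially true.

### 3.2 Sub-Gaussian functions

**Definition 3.1.** A $Q$-integrable function $f$ is *$R$-sub-Gaussian under $Q$* if $Qe^{\lambda(f-Qf)}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.

We fix $R>0$; the case $R=0$ of the theorems follows by letting $R\downarrow0$. Put

$$d(P,Q)=R\sqrt{2D_{\mathrm{KL}}(P\Vert Q)}.$$

Lemma A.1 says that replacing $Q$ by $P$ moves the mean of such a function by at most $d(P,Q)$.

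## 4 Problem setup

The setting is that of [1]. A group $\mathcal G$ acts on examples $z=(x,y)\in\mathcal Z$ by $gz=(gx,y)$. Let $\mathcal D$ be the data distribution, and let $\nu$ be the distribution of the transformations, written $\mathcal D_{\mathcal G}$ in [1]. The augmented distribution $\nu\circ\mathcal D$ is the law of $GZ$ when $(Z,G)\sim\mathcal D\otimes\nu$.

The learner receives a sample $S=(Z_1,\dots,Z_m)\sim\mathcal D^m$ and, independently, transformations $E=(G_1,\dots,G_n)\sim\nu^n$. It returns $W\sim P_{W|S,E}$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, set

$$L_{\mathcal D}(w)=\int\ell(w,z)\,\mathcal D(dz),\qquad L_{E\circ S}(w)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\ell(w,G_jZ_i).$$

The quantity to be bounded is

$$\mathrm{gen}=\mathbb E\big[L_{\mathcal D}(W)-L_{E\circ S}(W)\big].\tag{1}$$

Its existence is implicit in [1]. Appendix C checks that it exists whenever the bounds are finite.

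All mutual informations refer to the joint law of $(S,E,W)$. In [1] they carry a subscript $\ell$ or $\ell_{\mathcal G}$, which names a loss but does not enter their definition. We omit it.

## 5 Information-theoretic generalization bounds for data augmentation

We work under the two assumptions of [1].

**Assumption 5.1.** For each $w$, the function $\ell(w,\cdot)$ is $R$-sub-Gaussian under $\nu\circ\mathcal D$.

**Assumption 5.2.** For each $w$ and $z$, the function $g\mapsto\ell(w,gz)$ is $R$-sub-Gaussian under $\nu$.

### 5.1 An inequality for one hypothesis

Suppose that an example is drawn from an arbitrary law $\mu$, and then a transformation from an arbitrary law $\nu_z$ that may depend on the example $z$. We compare the resulting mean loss of a fixed hypothesis with its true risk in three steps: turn on augmentation, replace $\mathcal D$ by $\mu$, and replace $\nu$ by $\nu_z$.

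**Proposition 5.1.** *Under Assumptions 5.1 and 5.2, for every $w$, every probability measure $\mu$ on $\mathcal Z$, and every probability kernel $(\nu_z)$ from $\mathcal Z$ to $\mathcal G$,*

$$\left|L_{\mathcal D}(w)-\iint\ell(w,gz)\,\nu_z(dg)\,\mu(dz)\right|\le d(\mathcal D,\nu\circ\mathcal D)+d(\mu,\mathcal D)+\int d(\nu_z,\nu)\,\mu(dz).\tag{2}$$

Appendix B.1 contains the proof.

### 5.2 The two generalization bounds

Given $W=w$, each pair $(Z_i,G_j)$ has a law of the form just considered. Averaging (2) over $W$ yields the two theorems of [1], whose numbering we keep.

**Theorem 5.1** ([1]). *Under Assumptions 5.1 and 5.2,*

$$|\mathrm{gen}|\le R\left(\sqrt{2D_{\mathrm{KL}}(\mathcal D\Vert\nu\circ\mathcal D)}+\sqrt{\frac2m I(S;W)}+\frac1m\sum_{i=1}^m\mathbb E\sqrt{\frac2n I^{Z_i}(E;W)}\right).\tag{3}$$

**Theorem 5.2** ([1]). *Under Assumptions 5.1 and 5.2,*

$$|\mathrm{gen}|\le R\left(\sqrt{2D_{\mathrm{KL}}(\mathcal D\Vert\nu\circ\mathcal D)}+\frac1m\sum_{i=1}^m\sqrt{2I(Z_i;W)}+\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\mathbb E\sqrt{2I^{Z_i}(G_j;W)}\right).\tag{4}$$

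We prove (4) in Appendix B.2 and deduce (3) in Appendix B.3.

**Remark 1 (Comparison with the original proof).** After averaging, our three steps are the three parts of the decomposition in [1]. The saving lies in how they are bounded.

| Term | Tools in [1] | Here, Lemma A.1 applied to |
|---|---|---|
| Shift | The Donsker–Varadhan inequality, optimized for each sign | $\mathcal D$ and $\nu\circ\mathcal D$ |
| Sample | A proof that the orbit-averaged loss is sub-Gaussian, then the theorems of [3] and [4] | $\mu\otimes\nu$ and $\mathcal D\otimes\nu$ |
| Augmentation | The variational formula, the decoupling lemma and, for (3), sub-Gaussianity of empirical averages | $\nu_z$ and $\nu$ |

Mutual information enters only at the end, through the two standard facts in Lemma A.2.

**Remark 2 (Two gaps that are avoided).** The decoupling lemma of [1] requires sub-Gaussianity when the hypothesis is also random. In [1, Appendices B.1 and B.2] it is applied with sub-Gaussianity known only for each fixed hypothesis. The latter does not imply the former; this point and its repair are discussed in [5, Appendix C]. It does not arise in (2).

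The original proof also fixes $S=s$ and bounds the conditional mean of the third part by terms $I^{z_i}$, which condition on only one example. With disintegrated information as defined in [1] and above, this intermediate inequality can fail. Let $\mathbb Z/2\mathbb Z$ act on itself, let $\mathcal D$ and $\nu$ be uniform, and take

$$m=2,\qquad n=1,\qquad W=G_1+Z_1+Z_2,\qquad \ell(w,z)=\mathbf 1\{w\ne z\}.$$

Then $I^{Z_i}(G_1;W)=0$ for both $i$. Yet given $S=(0,0)$, the augmented training loss is $0$ and the orbit-averaged loss is $1/2$. Conditioning on $S$ really leads to $I^S$ in place of $I^{Z_i}$. Our proof gives the theorems as stated, and Appendix C shows that it gives the $I^S$ versions too.

**Remark 3 (Why the last two steps are kept apart).** Changing the law of $(Z_i,G_j)$ all at once would replace the last two terms of (4) by the average of $R\sqrt{2I(Z_i,G_j;W)}$. This can be larger by an arbitrary factor. Take $m=n=1$ and let $G_1$ be a uniform bit. Let $W=G_1$ when $Z_1$ lies in a set of probability $p$, and let $W$ be a fresh uniform bit otherwise. The last two terms of (4) sum to $Rp\sqrt{2\log2}$, whereas the merged term is $R\sqrt{2p\log2}$.

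**Remark 4 (What else the proof gives).** On the way to (4) we obtain the bound (5), which is at least as tight because its expectations over $W$ lie outside the square roots. Both bounds use only that each pair $(Z_i,G_j)$ has law $\mathcal D\otimes\nu$. Independence within $S$ and within $E$ is needed only for (3), and the group axioms are never used.

## 6 Conclusion

The three-term bound of [1] is the average of an inequality about one hypothesis. Once the hypothesis is fixed and the transformation is kept as a coordinate, all three terms come from the same estimate, applied to the original loss.

## A Technical lemmas

Both lemmas are classical. We include their proofs so that the argument is self-contained.

**Lemma A.1.** *If $f$ is $R$-sub-Gaussian under $Q$ and $d(P,Q)<\infty$, then $f$ is $P$-integrable and $|Pf-Qf|\le d(P,Q)$.*

*Proof.* For real $\lambda$, put

$$Y_\lambda=\lambda(f-Qf)-\frac{\lambda^2R^2}{2}-\log\frac{dP}{dQ}.$$

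Then $Pe^{Y_\lambda}\le Qe^{\lambda(f-Qf)-\lambda^2R^2/2}\le1$. Now use $Y_\lambda\le e^{Y_\lambda}-1$. Since the log-density is $P$-integrable, the cases $\lambda=\pm1$ show that $f$ is too. Integrating then gives $PY_\lambda\le0$ for every $\lambda$. At $\lambda=(Pf-Qf)/R^2$, this reads $(Pf-Qf)^2\le2R^2D_{\mathrm{KL}}(P\Vert Q)$. ∎

**Lemma A.2.**

*(a) For any random variables $X$ and $Y$, we have $\mathbb E\,d(P_{X|Y},P_X)\le R\sqrt{2I(X;Y)}$.*

*(b) If $X=(X_1,\dots,X_k)$ has independent coordinates, then $\frac1k\sum_t\sqrt{I(X_t;Y)}\le\sqrt{I(X;Y)/k}$.*

*Proof.* (a) We may assume that $P_{X,Y}$ has a density $r$ with respect to $P_X\otimes P_Y$. Then $r(\cdot,y)$ is the density of $P_{X|Y=y}$ with respect to $P_X$, so $\mathbb E\,D_{\mathrm{KL}}(P_{X|Y}\Vert P_X)=I(X;Y)$ by Fubini's theorem. Apply concavity of the square root.

(b) The chain rule and independence give $I(X;Y)=\sum_tI(X_t;Y,X_1,\dots,X_{t-1})\ge\sum_tI(X_t;Y)$. Apply concavity again. ∎

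## B Proofs

### B.1 Proof of Proposition 5.1

Assume that the right side of (2) is finite, and put $h(z,g)=\ell(w,gz)$. The law of $h$ under $\mathcal D\otimes\nu$ is the law of $\ell(w,\cdot)$ under $\nu\circ\mathcal D$. Hence the two have the same mean, and Assumption 5.1 applies to both. Assumption 5.2 applies to $h(z,\cdot)$. Lemma A.1 therefore gives

$$
\begin{aligned}
|L_{\mathcal D}(w)-(\mathcal D\otimes\nu)h|&\le d(\mathcal D,\nu\circ\mathcal D),\\
|(\mathcal D\otimes\nu)h-(\mu\otimes\nu)h|&\le d(\mu\otimes\nu,\mathcal D\otimes\nu)=d(\mu,\mathcal D),\\
|\nu h(z,\cdot)-\nu_zh(z,\cdot)|&\le d(\nu_z,\nu).
\end{aligned}
$$

The equality holds because the density of $\mu\otimes\nu$ with respect to $\mathcal D\otimes\nu$ is $(d\mu/d\mathcal D)(z)$. Integrate the third line against $\mu$ and add the three lines. ∎

### B.2 Proof of Theorem 5.2

Assume that the right side of (4) is finite. We have $P_{Z_i}=\mathcal D$ and $P_{G_j|Z_i}=\nu$. Lemma A.2(a), applied once unconditionally and once given $Z_i$, yields

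$$\mathbb E\,d(P_{Z_i|W},\mathcal D)\le R\sqrt{2I(Z_i;W)},\qquad \mathbb E\,d(P_{G_j|Z_i,W},\nu)\le R\,\mathbb E\sqrt{2I^{Z_i}(G_j;W)}.$$

It therefore suffices to prove

$$|\mathrm{gen}|\le d(\mathcal D,\nu\circ\mathcal D)+\frac1m\sum_i\mathbb E\,d(P_{Z_i|W},\mathcal D)+\frac1{mn}\sum_{i,j}\mathbb E\,d(P_{G_j|Z_i,W},\nu).\tag{5}$$

Apply (2) with $\mu=P_{Z_i|W=w}$ and $\nu_z=P_{G_j|Z_i=z,W=w}$. Its left side becomes

$$\Big|\mathbb E\big[L_{\mathcal D}(W)-\ell(W,G_jZ_i)\,\big|\,W=w\big]\Big|.$$

Averaging over $i$, $j$ and $w\sim P_W$ gives (5). ∎

### B.3 Proof of Theorem 5.1

Apply Lemma A.2(b) with $Y=W$, first to $X=S$, and then to $X=E$ conditionally on $Z_i$. The second use is valid because $E$ still has law $\nu^n$ given $Z_i$. The second and third terms of (4) are thus at most the corresponding terms of (3). ∎

## C Additional details

**Existence of the expected gap.** In the proof of Lemma A.1, we have $\max(Y_\lambda,Y_{-\lambda})\le e^{Y_\lambda}+e^{Y_{-\lambda}}-1$. For $\lambda>0$, integration gives

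$$\lambda P|f-Qf|\le1+D_{\mathrm{KL}}(P\Vert Q)+\lambda^2R^2/2,$$

and the best $\lambda$ yields $P|f-Qf|\le d(P,Q)+\sqrt2R$. With $h$ as in Appendix B.1 and $a=(\mathcal D\otimes\nu)h$,

$$|L_{\mathcal D}(w)-h(z,g)|\le|L_{\mathcal D}(w)-a|+\nu|h(z,\cdot)-a|+|h(z,g)-\nu h(z,\cdot)|.$$

The integral of the left side against $\nu_z(dg)\,\mu(dz)$ is therefore at most the right side of (2) plus $2\sqrt2R$. Averaging as in Appendix B.2 shows that the variable in (1) is integrable whenever the right side of (4) is finite. By Appendix B.3, this holds whenever the right side of (3) is finite.

**Conditioning on the whole sample.** Fix $w$, $i$ and $j$, and keep the first two lines of Appendix B.1 with $\mu=P_{Z_i|W=w}$. For each $s=(z_1,\dots,z_m)$, use the third line with $z=z_i$ and with $P_{G_j|S=s,W=w}$ in place of $\nu_z$. Integrate it against $P_{S|W=w}$, add the three lines, and average as before. This proves (5) with $P_{G_j|S,W}$ in its last term. Since $E$ has law $\nu^n$ given $S$, both parts of Lemma A.2 apply conditionally on $S$. They give (4) and (3) with $I^S$ in place of $I^{Z_i}$. The integrability argument above carries over with the same substitution.
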